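\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ybar}{\overline{Y}}
\newcommand{\asto}{\xrightarrow{a.s.}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\col}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Sharp thresholds for windowed averaging of multipliers in stochastic sequential quadratic optimization}
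\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Because of gradient noise, the Lagrange multipliers computed by a stochastic sequential quadratic optimization (SQP) method need not converge. Curtis, Jiang, and Wang suggested averaging them over the recent iterations whose primal iterates lie within a distance $\epsilon$ of the current one, leaving $\epsilon$ to be tuned. This paper determines how small this radius can be, for a regular local solution and step sizes $\alpha_k\propto k^{-a}$ with $a\in(\frac12,1)$. Let the radius be $\epsilon_k\sim\theta\ell_k$, where $\ell_k$ is an explicit multiple of $\sqrt{\alpha_k\log k}$. The averaged multiplier is shown to be $\sqrt k$-consistent if and only if $\theta>1$, in which case its limiting covariance is the minimax-optimal one divided by $1-\theta^{-2/a}$. Its almost-sure rate has different thresholds, which are $\theta=\sqrt2$ and $\theta=2$ when the Hessian approximation is the identity. In particular, for $1<\theta<2$ the estimator is asymptotically normal at the rate $k^{-1/2}$, yet in almost every run its error exceeds this rate by a power of $k$ infinitely often. The exact power is determined. When scaled by the observed window length, the error satisfies one and the same central limit theorem for every $\theta>0$. Finally, for bounded noise, the threshold radius for almost-sure convergence itself is shown to be of order $\alpha_k\log k$.
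\end{abstract}

\section{Introduction}\label{sec.introduction}

This paper concerns the estimation of Lagrange multipliers by a stochastic SQP method, in the setting where the objective is an expectation and the equality constraints are deterministic. The method, a variant of the one in \cite{BCRZ21}, solves one linear system per iteration and obtains from it both a primal step and a multiplier $Y_k$. The multiplier inherits the error of the latest stochastic gradient, so it must be averaged before it can serve to certify stationarity or measure sensitivity.

Curtis, Jiang, and Wang \cite{CJW23} analyze the average of $Y_{\bar k},\dots,Y_k$, where $\bar k$ is a fixed index after which the primal iterates stay near a solution. Since $\bar k$ is unknown, they propose a different rule for practical use and test it numerically: go back from the current iterate $X_k$ until an iterate outside the ball of radius $\epsilon$ around $X_k$ is met, and average the multipliers computed since then. A small radius excludes multipliers computed at distant points, but it also leaves fewer terms with which to cancel noise. We ask how small the radius can be before accuracy is lost, and how much is lost below that point.

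To our knowledge, this rule has not been analyzed. For SQP methods that estimate the Hessian of the Lagrangian, central limit theorems (CLTs) are known for the last primal-dual iterate \cite{GNMN25,NM22} and for the average of all iterates \cite{DZWN25,YN26}, and \cite{GNMN25} identifies the minimax-optimal covariance. Without constraints, limit theorems are known for full averages \cite{PJ92} and for prescribed windows or weights \cite{KY93,WZW23}. Data-driven rules have been proposed that use function evaluations to choose a window \cite{Mel22} or distances between iterates to choose a step size \cite{PDF20}. These results do not apply to the rule of \cite{CJW23}. Its window is cut off by a rare excursion of the iterates, it is measured from a center that makes excursions of its own, and it is selected by the same noise that is being averaged.

We first determine the length of the window for step sizes $\alpha_k\propto k^{-a}$ with $a\in(\frac12,1)$, both at a typical iteration and at the worst iterations of a run (Theorem~\ref{thm.window}). The critical scale for the radius is a multiple $\ell_k$ of $\sqrt{\alpha_k\log k}$, given in \eqref{eq.ell}. We then prove a CLT for the averaged multiplier, normalized by the random window length, that holds whenever $\epsilon_k/\ell_k\to\theta\in(0,\infty]$ (Theorem~\ref{thm.clt}). Next, we find the exact almost-sure rate (Theorem~\ref{thm.as}). Table~\ref{tab.rates} summarizes these results. Lastly, for bounded noise, we show that almost-sure convergence holds if $\epsilon_k/(\alpha_k\log k)\to\infty$ and fails if this ratio has a finite positive limit (Theorem~\ref{thm.consistency}). None of the results requires the algorithm to estimate second derivatives.

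\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
$\theta=\lim\epsilon_k/\ell_k$ & error in probability & almost-sure upper envelope\\
\midrule
$0<\theta\le1$ & $k^{-(a+(1-a)\theta^2)/2+o(1)}$ & $k^{-a/2+o(1)}$\\
$1<\theta\le\sqrt2$ & $k^{-1/2}$ & $k^{-a/2+o(1)}$\\
$\sqrt2<\theta\le2$ & $k^{-1/2}$ & $k^{-(a+(1-a)(\theta^2/2-1))/2+o(1)}$\\
$2<\theta\le\infty$ & $k^{-1/2}$ & $k^{-1/2}\sqrt{\log\log k}$\\
\bottomrule
\end{tabular}
\caption{Exact orders of the multiplier error when the Hessian approximation is the identity, as in the experiments of \cite{CJW23}.}
\label{tab.rates}
\end{table}

Several ingredients of the proofs are classical. Almost-sure Gaussian approximation of stochastic approximation iterates appears in \cite{Rup82}, and $\ell_k$ is the envelope from the corresponding law of the iterated logarithm \cite{MP05,Pel98}. Summation by parts is used as in \cite{PJ92}. The estimates for Gaussian maxima and increments follow the pattern of \cite{CR79,Pic67}, and Theorem~\ref{thm.consistency} rests on the mechanism behind the Erd\H{o}s--R\'enyi law \cite{ER70}. The decoupling step in Theorem~\ref{thm.clt} is related to the asymptotic independence of Gaussian sums and maxima \cite{HH96}.

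\subsection{Notation}

The Euclidean and spectral norms are written $\|\cdot\|$. The symbols $\dto$, $\pto$, and $\asto$ denote convergence in distribution, in probability, and almost surely. The letter $C$ denotes a deterministic constant whose value may change. In almost-sure statements, the constant in $O(\cdot)$ may depend on the run, but not on any iteration index.

\subsection{Mathematical Background}

We use four results from probability theory. The first is a strong approximation theorem.

\begin{lemma}[see \cite{Ein89}]\label{lem.kmt}
Let $\{\xi_i\}\subset\R^n$ be i.i.d.\ with mean zero, covariance $S\succ0$, and $\E[\|\xi_1\|^4]<\infty$. On an extension of the probability space, there exist i.i.d.\ $\zeta_i\sim\Ncal(0,I)$ such that $\sum_{i=1}^k(\xi_i-S^{1/2}\zeta_i)=O(k^{1/4})$ almost surely.
\end{lemma}

The next two are the Borell--TIS inequality and Strassen's law.

\begin{lemma}[see {\cite[Theorem~2.1.1]{AT07}}]\label{lem.borell}
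Let $\xi$ be a continuous centered Gaussian process on a compact set, with variances at most $\sigma^2$. Then $\E[\sup\xi]<\infty$ and $\P[\sup\xi>\E[\sup\xi]+u]\le e^{-u^2/(2\sigma^2)}$ for all $u>0$.
\end{lemma}

\begin{lemma}[see \cite{Str64}]\label{lem.strassen}
Let $\zeta_i\sim\Ncal(0,I)$ be i.i.d.\ and define $\varphi_k(s):=(2k\log\log k)^{-1/2}\sum_{i\le sk}\zeta_i$ for $s\in[0,1]$. Almost surely, $\{\varphi_k\}$ is relatively compact in the uniform norm, and its limit points are the absolutely continuous $\varphi$ with $\varphi(0)=0$ and $\int_0^1\|\varphi'\|^2\le1$.
\end{lemma}

The last is a case of the lower bound in Mogulskii's theorem.

\begin{lemma}[see {\cite[Theorem~5.1.2]{DZ98}}]\label{lem.mogulskii}
Let $\{\xi_i\}\subset\R^n$ be i.i.d.\ and bounded, and let $\Lambda^*$ be the convex conjugate of $u\mapsto\log\E[e^{u^T\xi_1}]$. For all $z\in\R^n$ and $\eta>0$,
\[
\liminf_{L\to\infty}\frac1L\log\P\Big[\max_{N\le L}\Big\|\sum_{i=1}^N\xi_i-Nz\Big\|<\eta L\Big]\ge-\Lambda^*(z).
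\]
\end{lemma}

\noindent
If $\xi_1$ has mean zero and a nonsingular covariance, then $\Lambda^*(z)=O(\|z\|^2)$ as $z\to0$.

\subsection{Outline}

Section~\ref{sec.algorithm} states the algorithm, the averaging rule, and the assumptions, and couples the algorithm with a Gaussian process. Section~\ref{sec.window} treats the length of the window, and Section~\ref{sec.multipliers} treats the averaged multipliers. Section~\ref{sec.conclusion} concludes.

\section{Problem and Algorithm Descriptions}\label{sec.algorithm}

Consider the problem
\[
\min_{x\in\R^n}\ f(x)=\E[F(x,\iota)]\quad\text{s.t.}\quad c(x)=0,
\]
where $c:\R^n\to\R^m$ and $1\le m<n$, with Lagrangian $\Lcal(x,y)=f(x)+c(x)^Ty$. Given a gradient estimate $G_k$ and a symmetric matrix $H_k$, iteration $k$ of the method in \cite{CJW23} is
\begin{equation}\label{eq.sqp}
\begin{bmatrix}H_k&\nabla c(X_k)\\\nabla c(X_k)^T&0\end{bmatrix}\col{D_k}{Y_k}=-\col{G_k}{c(X_k)},\qquad X_{k+1}=X_k+\alpha_kD_k,
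\end{equation}
starting from a given $X_1$. For prescribed radii $\epsilon_k>0$, the window length and averaged multiplier of \cite[Section~5]{CJW23} are
\begin{equation}\label{eq.window}
N_k:=\max\{N\le k:\|X_j-X_k\|\le\epsilon_k\ \text{for all}\ k-N<j\le k\},\qquad
\Ybar_k:=\frac1{N_k}\sum_{i=k-N_k+1}^kY_i.
\end{equation}

The following three assumptions hold throughout the paper.

\begin{assumption}\label{ass.problem}
The point $(x_\star,y_\star)$ satisfies $\nabla\Lcal(x_\star,y_\star)=0$, and $f$ and $c$ have Lipschitz continuous second derivatives near $x_\star$. The matrix $J:=\nabla c(x_\star)$ has full column rank, and $Z^TWZ\succ0$, where $W:=\nabla^2_{xx}\Lcal(x_\star,y_\star)$ and the columns of $Z$ are an orthonormal basis of $\mathrm{Null}(J^T)$.
\end{assumption}

\begin{assumption}\label{ass.noise}
One has $G_k=g(X_k,\iota_k)$, where $\{\iota_k\}$ are i.i.d.\ copies of $\iota$. For all $x$ near $x_\star$,
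\[
\E[g(x,\iota)]=\nabla f(x)\quad\text{and}\quad\E[\|g(x,\iota)-g(x_\star,\iota)\|^2]\le C\|x-x_\star\|^2.
\]
The vector $g(x_\star,\iota)$ has a finite fourth moment and covariance $S\succ0$.
\end{assumption}

\begin{assumption}\label{ass.algorithm}
One has $\alpha_k=\alpha_1k^{-a}$ with $\alpha_1>0$ and $a\in(\frac12,1)$. The matrix $H_k$ is measurable with respect to $\Fcal_k:=\sigma(\iota_1,\dots,\iota_{k-1})$ and makes \eqref{eq.sqp} nonsingular. Whenever $X_k$ is in a fixed neighborhood of $x_\star$, one has $H_k=\Hcal(X_k)$, where $\Hcal$ is Lipschitz continuous and $H:=\Hcal(x_\star)$ satisfies $Z^THZ\succ0$. Finally, $X_k\asto x_\star$.
\end{assumption}

Conditions for $X_k\asto x_\star$ are given in \cite[Section~3]{CJW23}, and the Lipschitz condition on $\Hcal$ comes from \cite[Section~4]{CJW23}. The matrices $H$ and $W$ need not be related.

The fluctuations of the primal iterates are described by
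\[
A:=(Z^THZ)^{-1}Z^TWZ,\qquad R:=(Z^THZ)^{-1}Z^TS^{1/2},\qquad Q:=RR^T\succ0.
\]
The eigenvalues of $A$ are real and positive, so $A\Sigma+\Sigma A^T=Q$ has a unique solution $\Sigma\succ0$. Define
\begin{equation}\label{eq.ell}
\lambda:=\|\Sigma\|\quad\text{and}\quad\ell_k:=\sqrt{2(1-a)\lambda\alpha_k\log k}.
\end{equation}
The fluctuations of the multipliers are described by the matrices $\Gamma,\Phi\in\R^{m\times n}$ and $\Xi$ given by
\[
\begin{bmatrix}\Gamma&\Phi\end{bmatrix}:=\begin{bmatrix}0&I\end{bmatrix}\begin{bmatrix}W&J\\J^T&0\end{bmatrix}^{-1}\begin{bmatrix}S^{1/2}&H\\0&J^T\end{bmatrix},\qquad\Xi:=\Gamma\Gamma^T.
\]
The matrix $\Xi$ does not depend on $H$. It is the multiplier block of the covariance in the local minimax lower bound of \cite[Section~2.2]{GNMN25}. The definitions give
\begin{equation}\label{eq.normal}
RS^{-1/2}J=0\quad\text{and}\quad\Gamma S^{-1/2}J=I,
\end{equation}
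so in particular $\Xi\succ0$.

We now build the Gaussian process. Apply Lemma~\ref{lem.kmt} to $\Delta_k^\star:=\nabla f(x_\star)-g(x_\star,\iota_k)$ to obtain $\{\zeta_k\}$, and let $t_k:=\sum_{i<k}\alpha_i$. After a further extension of the probability space, there is a two-sided standard Brownian motion $B$ in $\R^n$ with $B(t_{k+1})-B(t_k)=\sqrt{\alpha_k}\zeta_k$ for all $k$. Let
\[
U(t):=\lambda^{-1/2}\int_{-\infty}^te^{-A(t-s)}R\,dB(s),\quad\text{so that}\quad dU=-AU\,dt+\lambda^{-1/2}R\,dB.
\]
This is a stationary Ornstein--Uhlenbeck process with $\E[U(s)U(0)^T]=e^{-As}\Sigma/\lambda$ for $s\ge0$. Applying Lemma~\ref{lem.borell} to $e^TU(t)$ over unit vectors $e$ and $t\in[0,1]$ gives
\begin{equation}\label{eq.tail}
\P\Big[\max_{[0,1]}\|U\|>C+u\Big]\le e^{-u^2/2}\quad\text{for all }u>0.
\end{equation}
For any fixed $\eta\in(0,a]$ and $C>0$, the following hold almost surely, uniformly in $j\le k$:
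\begin{subequations}
\begin{align}
\textstyle\sum_{i=j}^k\zeta_i&=O\big(\sqrt{(k-j+1)\log k}\big),\label{eq.g1}\\
\max\{\|U(t)\|:t\in[0,t_k]\}&=O\big(\sqrt{\log k}\big),\label{eq.g2}\\
\max\{\|U(t)-U(s)\|:s,t\in[0,t_k],\ |t-s|\le Ck^{-\eta}\}&=O\big(k^{-\eta/2}\sqrt{\log k}\big).\label{eq.g3}
\end{align}
\end{subequations}
Each follows from a Gaussian tail bound, a union bound over polynomially many events, and the Borel--Cantelli lemma. For \eqref{eq.g2}, the tail bound is \eqref{eq.tail}. For \eqref{eq.g3}, one applies the reflection principle to $B$ and bounds the drift of $U$ by \eqref{eq.g2}.

The Gaussian counterparts of $E_k:=X_k-x_\star$ and $Y_k-y_\star$ are
\[
V_k:=\sqrt{\lambda\alpha_k}\,ZU(t_k)\quad\text{and}\quad\widetilde Y_k:=\Gamma\zeta_k-\Phi(V_{k+1}-V_k)/\alpha_k.
\]
For the rest of the paper, fix $\delta\in(0,\min\{1-a,\frac a2-\frac14\})$.

\begin{lemma}\label{lem.coupling}
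Almost surely, uniformly in $1\le j\le k$ and with $N:=k-j+1$,
\begin{subequations}
\begin{align}
E_k-V_k&=O(\sqrt{\alpha_k}\,k^{-\delta}),\label{eq.c1}\\
\textstyle\sum_{i=j}^k(Y_i-y_\star-\widetilde Y_i)&=O\big(k^{-\delta}\sqrt{\max\{N,k^a\}}\big),\label{eq.c2}\\
\textstyle\sum_{i=j}^k(\widetilde Y_i-\Gamma\zeta_i)&=O\big(\sqrt{\min\{N,k^a\}\log k}\big).\label{eq.c3}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
We use two elementary facts. First, for $b,r>0$ and a nonnegative sequence $\{e_k\}$,
\begin{equation}\label{eq.chung}
e_{k+1}\le(1-b\alpha_k)e_k+O(\alpha_kk^{-r})\ \text{for all large }k\quad\Longrightarrow\quad e_k=O(k^{-r}).
\end{equation}
This follows by induction, since $(1+1/k)^{-r}=1-o(\alpha_k)$. Second, for $r<a$ and $r'\ge0$, summation by parts and $\alpha_i^{-1}-\alpha_{i-1}^{-1}=O(i^{a-1})$ give
\begin{equation}\label{eq.abel}
z_k=O(k^{-r}\log^{r'}k)\quad\Longrightarrow\quad\textstyle\sum_{i=j}^k(z_{i+1}-z_i)/\alpha_i=O(k^{a-r}\log^{r'}k).
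\end{equation}

\emph{Linearization.} Let $\Xcal_\star$ be a small ball around $x_\star$. For $x\in\Xcal_\star$, let $\Kcal(x)$ be the matrix in \eqref{eq.sqp} formed from $\Hcal(x)$ and $\nabla c(x)$. Its inverse is Lipschitz continuous on $\Xcal_\star$. Write $\Kcal_\star:=\Kcal(x_\star)$ and $\Delta_k:=\nabla f(X_k)-G_k$. If $X_k\in\Xcal_\star$, then \eqref{eq.sqp} reads $\Kcal(X_k)(D_k,Y_k-y_\star)=(\Delta_k,0)-\nabla\Lcal(X_k,y_\star)$. Multiplying by $\Kcal_\star\Kcal(X_k)^{-1}$ and expanding gives
\begin{equation}\label{eq.master}
\Kcal_\star\col{D_k}{Y_k-y_\star}+\col{W}{J^T}E_k=\col{\Delta_k^\star}{0}+\mu_k+\varrho_k.
\end{equation}
Here $\varrho_k$ is $\Fcal_k$-measurable with $\|\varrho_k\|\le C\|E_k\|^2$, and $\mu_k:=\Kcal_\star\Kcal(X_k)^{-1}(\Delta_k,0)-(\Delta_k^\star,0)$. Set $\mu_k:=0$ if $X_k\notin\Xcal_\star$. By Assumption~\ref{ass.noise}, $\E[\mu_k|\Fcal_k]=0$ and $\E[\|\mu_k\|^2|\Fcal_k]\le C\|E_k\|^2$.

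The upper-left block of $\Kcal_\star^{-1}$ is $P:=Z(Z^THZ)^{-1}Z^T$. With a prime denoting the first $n$ components after multiplication by $\Kcal_\star^{-1}$, equation \eqref{eq.master} yields
\begin{equation}\label{eq.primal}
E_{k+1}=(I-\alpha_k\widehat A)E_k+\alpha_k(P\Delta_k^\star+\mu_k'+\varrho_k'),\qquad\widehat A:=I+P(W-H).
\end{equation}
Since $\widehat AZ=ZA$ and $J^T\widehat A=J^T$, the eigenvalues of $\widehat A$ are those of $A$ together with $1$. Hence there are an inner-product norm $|\cdot|$ and $b>0$ such that $|I-\alpha_k\widehat A|\le1-2b\alpha_k$ for all large $k$. Shrink $\Xcal_\star$ so that $|\varrho_k'|\le b|E_k|$ when $X_k\in\Xcal_\star$.

\emph{The martingale remainder.} For a large $k_0$, let $e_k$ be the expectation of $|E_k|^2$ times the indicator of $\{X_{k_0},\dots,X_k\in\Xcal_\star\}$. By \eqref{eq.primal}, $e_{k+1}\le(1-b\alpha_k)e_k+C\alpha_k^2$, so $e_k=O(\alpha_k)$ by \eqref{eq.chung}. Since $a>\frac12$, it follows that $\sum_kk^{-1/2}e_k<\infty$. As $k_0$ is arbitrary and $X_k\asto x_\star$, we get $\sum_kk^{-1/2}\|E_k\|^2<\infty$ almost surely. Thus $\sum_kk^{-1/4}\mu_k$ converges almost surely. Kronecker's lemma and Lemma~\ref{lem.kmt} then show that
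\[
\chi_k:=(\Delta_k^\star-S^{1/2}\zeta_k,0)+\mu_k\quad\text{satisfies}\quad\textstyle\sum_{i\le k}\chi_i=O(k^{1/4}).
\]
The rest of the proof is pathwise.

\emph{Proof of \eqref{eq.c1}.} By \eqref{eq.g3},
\[
U(t_{k+1})=(I-\alpha_kA)U(t_k)+\sqrt{\alpha_k/\lambda}\,R\zeta_k+O(\alpha_k^{3/2}\sqrt{\log k}).
\]
Using $ZR=PS^{1/2}$, $\alpha_{k+1}/\alpha_k=1+O(1/k)$, \eqref{eq.g2}, and the choice of $\delta$, we obtain
\begin{equation}\label{eq.V}
V_{k+1}=(I-\alpha_k\widehat A)V_k+\alpha_kPS^{1/2}\zeta_k+O(\alpha_k^{3/2}k^{-\delta}).
\end{equation}
Let $s_k:=\sum_{i<k}\chi_i'$, so that $\alpha_ks_k=O(\sqrt{\alpha_k}k^{-\delta})$, and let $\widehat E_k:=E_k-V_k-\alpha_ks_k$. Subtracting \eqref{eq.V} from \eqref{eq.primal} gives, for all large $k$,
\[
\widehat E_{k+1}=(I-\alpha_k\widehat A)\widehat E_k-\alpha_k^2\widehat As_k+(\alpha_k-\alpha_{k+1})s_{k+1}+\alpha_k\varrho_k'+O(\alpha_k^{3/2}k^{-\delta}).
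\]
The second and third terms on the right are $O(\alpha_k^{3/2}k^{-\delta})$. Also, $\varrho_k'=O(|\widehat E_k|^2+\alpha_k\log k)$ and $\widehat E_k\to0$. Hence $|\widehat E_{k+1}|\le(1-b\alpha_k)|\widehat E_k|+O(\alpha_k^{3/2}k^{-\delta})$ for all large $k$, and \eqref{eq.chung} gives \eqref{eq.c1}.

\emph{Proof of \eqref{eq.c2}.} The left-hand side of \eqref{eq.master} equals
\[
\begin{bmatrix}W&J\\J^T&0\end{bmatrix}\col{E_k}{Y_k-y_\star}+\col{H}{J^T}D_k,\qquad\text{where}\quad D_k=\frac{E_{k+1}-E_k}{\alpha_k}.
\]
Therefore, with $z_k:=E_k-V_k$ and with $\chi_k''$ a fixed linear image of $\chi_k$, for all large $k$,
\[
Y_k-y_\star-\widetilde Y_k=-\Phi(z_{k+1}-z_k)/\alpha_k+\chi_k''+O(\alpha_k\log k).
\]
When summed from $j$ to $k$, the first two terms contribute $O(k^{a/2-\delta})$, by \eqref{eq.abel}, \eqref{eq.c1}, and $\frac14<\frac a2-\delta$. The finitely many early indices contribute $O(1)$. Since $\{\alpha_i\}$ decreases, $\sum_{i=j}^k\alpha_i\le\frac Nk\sum_{i=1}^k\alpha_i=O(N\alpha_k)$. So the last term contributes $O(N\alpha_k\log k)$, which is $O(\sqrt Nk^{-\delta})$ because $\delta<a-\frac12$.

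\emph{Proof of \eqref{eq.c3}.} The bound $O(\sqrt{k^a\log k})$ follows from \eqref{eq.abel} and \eqref{eq.g2}. If $N\le k^a$, then \eqref{eq.V}, \eqref{eq.g1}, and \eqref{eq.g2} give the bound $O(\sqrt{N\log k}+N\sqrt{\alpha_k\log k})=O(\sqrt{N\log k})$.
\end{proof}

\section{Length of the averaging window}\label{sec.window}

By Lemma~\ref{lem.coupling}, the window is governed by the large increments of $U$. Their covariances are
\[
\Upsilon(s):=\mathrm{Cov}(U(s)-U(0))=\big((I-e^{-As})\Sigma+\Sigma(I-e^{-As})^T\big)/\lambda,\qquad s\ge0.
\]
Define
\[
\theta_0:=\sup_{s\ge0}\|\Upsilon(s)\|^{1/2},\qquad\Theta(\nu):=\max\{\theta_0,\sqrt{2(1+\nu)}\},\qquad\pi(\nu):=a+(1-a)\nu.
\]
Since $\Upsilon(s)\to2\Sigma/\lambda$, one has $\theta_0\ge\sqrt2$. Equality holds if $A$ is symmetric, for instance if $H=I$ or $H=W$, because then $\|I-e^{-As}\|\le1$. In all cases $\theta_0<2$, since $4\Sigma/\lambda-\Upsilon(s)=\mathrm{Cov}(U(s)+U(0))$ is positive definite, is continuous in $s$, and has a positive definite limit.

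Two lemmas precede the theorem of this section. Let $v$ be a unit vector with $\Sigma v=\lambda v$. In the first lemma, \emph{with high probability} means with probability $1-O(T^{-r})$ for some $r>0$.

\begin{lemma}\label{lem.extremes}
Let $\eta>0$, let $T\to\infty$, let $h:=\sqrt{2\log T}$, and let $\Ical$ be a deterministic interval depending on $T$.
\begin{enumerate}
\item[(a)] If $\Ical$ has length $T^{\nu+o(1)}$ with $\nu\in(0,1]$, then with high probability each of $\max_\Ical\|U\|$, $\max_\Ical v^TU$, and $\max_\Ical(-v^TU)$ is within $\eta h$ of $\sqrt\nu\,h$.
\item[(b)] If $\Ical$ has length $T^{1+o(1)}$ and $s_T=T^{\nu+o(1)}$ with $\nu\in(0,1)$, then with high probability
\[
\big|\max\{\|U(t)-U(s)\|:s,t\in\Ical,\ |t-s|\le s_T\}-\Theta(\nu)h\big|\le\eta h.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w:=(\log T)^2$. The upper bound in (a) follows from \eqref{eq.tail} and a union bound over unit intervals. For the upper bound in (b), let $\vartheta>\Theta(\nu)$ and cover the admissible pairs $(s,t)$ by products of unit intervals. Apply Lemma~\ref{lem.borell} to $e^T(U(t)-U(s))$ on each product, noting that the expected suprema are uniformly bounded. There are $T^{1+o(1)}$ products whose intervals are at distance at most $w$, and on these the variance is at most $\theta_0^2$. On the other $T^{1+\nu+o(1)}$ products, it is at most $2+o(1)$. So the maximum exceeds $\vartheta h$ with probability at most
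\[
T^{1-\vartheta^2/\theta_0^2+o(1)}+T^{1+\nu-\vartheta^2/2+o(1)},
\]
and both exponents are negative.

For the lower bounds, let $\widehat U(t):=U(t)-e^{-Aw}U(t-w)$, which depends only on the increments of $B$ over $[t-w,t]$. By the upper bound in (a), $\max_\Ical\|U-\widehat U\|\le1$ with high probability. The covariances of $\widehat U$ converge to those of $U$. In each case below we give independent trials whose expected number of successes is at least a positive power of $T$, so that one succeeds with high probability.

For (a), let $0<\vartheta<\sqrt\nu$ and fix a sign. At the $T^{\nu+o(1)}$ points of a grid in $\Ical$ with spacing $w$, the events $\pm v^T\widehat U(t)>\vartheta h+1$ are independent, and each has probability $T^{-\vartheta^2+o(1)}$.

For (b), first let $0<\vartheta<\theta_0$. Choose $s_0$ and a unit vector $e$ with $\sigma^2:=e^T\Upsilon(s_0)e>\vartheta^2$. At the $T^{1+o(1)}$ points of a grid with spacing $w+s_0$, the events $e^T(\widehat U(t+s_0)-\widehat U(t))>\vartheta h+2$ are independent, and each has probability $T^{-\vartheta^2/\sigma^2+o(1)}$.

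Second, let $2\sqrt\nu<\vartheta<\sqrt{2(1+\nu)}$. Split a grid with spacing $w$ into $T^{1-\nu+o(1)}$ blocks of $2\lfloor s_T/(2w)\rfloor$ consecutive points. A block succeeds if $v^T\widehat U>\vartheta h/2+1$ somewhere in its first half and $v^T\widehat U<-\vartheta h/2-1$ somewhere in its second half. This has probability $T^{2(\nu-\vartheta^2/4)+o(1)}$, so the expected number of successes is $T^{1+\nu-\vartheta^2/2+o(1)}$.
\end{proof}

To return to the iterates, define for real $N\in[0,k-1]$
\begin{equation}\label{eq.duality}
r_k(N):=\max_{k-N\le j\le k}\|X_j-X_k\|,\quad\text{so that}\quad N_k>N\iff r_k(N)\le\epsilon_k.
\end{equation}

\begin{lemma}\label{lem.radius}
For all $\nu,\rho,\eta\in(0,1)$, the following hold.
\begin{enumerate}
\item[(a)] $r_k(k^{\pi(\nu)})/\ell_k\pto\sqrt\nu$ and $r_k((1-\rho)k)/\ell_k\pto\rho^{-a/2}$.
\item[(b)] As $K\to\infty$,
\[
\max_{(1-\eta)K\le k\le K}\frac{r_k(k^{\pi(\nu)})}{\ell_k}\asto\Theta(\nu)\quad\text{and}\quad\max_{(1-\eta)K\le k\le K}\frac{r_k((1-\rho)k)}{\ell_k}\asto1+\rho^{-a/2}.
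\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T:=K^{1-a}$ and $h:=\sqrt{2\log T}$. For any fixed $\rho_0>0$, \eqref{eq.c1} and \eqref{eq.g2} give, almost surely and uniformly over $\rho_0K\le j\le k\le K$,
\begin{equation}\label{eq.rescale}
\frac{\|X_j-X_k\|}{\ell_k}=\frac{\|(k/j)^{a/2}U(t_j)-U(t_k)\|}{h}+o(1).
\end{equation}
In this range, $t_k-t_j$ is of exact order $(k-j)K^{-a}$. Thus a fixed fraction of the $K$ indices corresponds to a time of order $T$, and $K^{\pi(\nu)}$ indices correspond to a time of order $T^\nu$. By \eqref{eq.g3}, rounding times to the points $t_j$ changes $U$ by $o(1)$.

For (a), take $K=k$ and note that $U(t_k)/h\pto0$. The first limit, and the upper bound in the second, follow from Lemma~\ref{lem.extremes}(a). For the lower bound in the second, apply that lemma to the indices in $[\rho k,\rho'k]$ and let $\rho'\downarrow\rho$.

For (b), fix $\beta>1$. By the Borel--Cantelli lemma, each conclusion of Lemma~\ref{lem.extremes} holds almost surely for all large $K$ of the form $\lfloor\beta^i\rfloor$. Take $\beta=2$, the indices in $[\rho K/2,K]$, and $k\in[K/2,K]$. Then \eqref{eq.rescale} yields both upper bounds.

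For the lower bounds, let $\eta'\in(0,\eta)$ be small and let $K=\lfloor\beta^i\rfloor$. Lemma~\ref{lem.extremes}(b) with $s_T=T^\nu/\log T$ gives $j<k$ in $[(1-\eta')K,K]$ such that $k-j\le k^{\pi(\nu)}$ and $\|X_j-X_k\|/\ell_k\ge\Theta(\nu)-o(1)$. Lemma~\ref{lem.extremes}(a) gives $j\in[\rho K,(\rho+\eta')K]$ and $k\in[(1-\eta')K,K]$ such that $v^TU(t_j)/h\to1$ and $v^TU(t_k)/h\to-1$. For this $k$,
\[
\frac{r_k((1-\rho)k)}{\ell_k}\ge1+\Big(\frac{1-\eta'}{\rho+\eta'}\Big)^{a/2}-o(1).
\]
If $\beta$ is close enough to $1$, then for every large integer $K$ the interval $[(1-\eta)K,K]$ contains $[(1-\eta')K',K']$ for some $K'=\lfloor\beta^i\rfloor$. Letting $\eta'\downarrow0$ completes the proof.
\end{proof}

The length of the window is expressed through the functions
\[
p(\theta):=\begin{cases}0&\text{if }\theta\le1,\\1-\theta^{-2/a}&\text{if }1<\theta\le\infty,\end{cases}\qquad
\psi(\theta):=\begin{cases}0&\text{if }\theta\le\theta_0,\\\min\{\theta^2/2-1,1\}&\text{if }\theta_0<\theta\le\infty.\end{cases}
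\]
The function $\psi$ is continuous except at $\theta_0$ when $\theta_0>\sqrt2$. At each of its continuity points $\theta$, and for all $\nu\in(0,1)$,
\begin{equation}\label{eq.psi}
\nu<\psi(\theta)\implies\Theta(\nu)<\theta\qquad\text{and}\qquad\nu>\psi(\theta)\implies\Theta(\nu)>\theta.
\end{equation}

\begin{theorem}\label{thm.window}
Suppose that $\epsilon_k/\ell_k\to\theta\in(0,\infty]$. Then the following hold.
\begin{enumerate}
\item[(a)] $\log N_k/\log k\pto\pi(\min\{\theta^2,1\})$ and $N_k/k\pto p(\theta)$.
\item[(b)] If $\psi$ is continuous at $\theta$, then $\liminf_{k\to\infty}\log N_k/\log k=\pi(\psi(\theta))$ almost surely.
\item[(c)] For every $\eta\in(0,1)$, $\min_{(1-\eta)K\le k\le K}N_k/k\asto p(\theta-1)$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq.duality} and Lemma~\ref{lem.radius}(a), $\P[N_k>k^{\pi(\nu)}]$ tends to $1$ if $\sqrt\nu<\theta$ and to $0$ if $\sqrt\nu>\theta$. Likewise, $\P[N_k>(1-\rho)k]$ tends to $1$ if $\rho^{-a/2}<\theta$ and to $0$ if $\rho^{-a/2}>\theta$. This proves (a). Part (c) follows in the same way from the second limit in Lemma~\ref{lem.radius}(b).

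For (b), the first limit in Lemma~\ref{lem.radius}(b) and \eqref{eq.psi} show that, almost surely, $N_k>k^{\pi(\nu)}$ eventually if $0<\nu<\psi(\theta)$, and $N_k\le k^{\pi(\nu)}$ infinitely often if $\psi(\theta)<\nu<1$. It remains to prove the lower bound when $\psi(\theta)=0$. For any $\eta\in(0,a)$, \eqref{eq.rescale}, \eqref{eq.g2}, and \eqref{eq.g3} give $r_k(k^{a-\eta})/\ell_k\asto0$. Hence $N_k>k^{a-\eta}$ eventually.
\end{proof}

The difference between (a) and the other parts comes from the moving center. At a typical iteration, $\|X_k-x_\star\|$ is negligible compared with $\ell_k$, and the window is cut off by a single excursion of height $\theta\ell_k$. At the worst iterations, $X_k$ is itself on an excursion. For $\theta_0<\theta<2$, the window is then cut off by a pair of opposite excursions of height $\theta\ell_k/2$, and such pairs occur much closer together.

\section{Convergence of averaged Lagrange multipliers}\label{sec.multipliers}

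To pass from $N_k$ to the error in $\Ybar_k$, we must control the dependence between the window and the terms in it. The next lemma shows that the start of the window barely moves when the path is perturbed slightly. The idea is that this index is a stopping time once time is reversed. Let $\Gcal_j:=\sigma(U(t):t\ge t_j)$.

\begin{lemma}\label{lem.exit}
Let $\gamma\in(0,\delta)$, $d_K:=\sqrt{\alpha_K}K^{-\gamma}$, and $q_K:=\lceil K^{a-\gamma}\rceil$. For each $K$, let $\tau\le\kappa$ be random indices in $[K/4,K]$ such that $\{\tau=j,\kappa=k\}\in\Gcal_j$ for all $j$ and $k$. Then, with probability tending to one as $K\to\infty$, there is $j\in[\tau-q_K,\tau]$ such that
\[
\|V_j-V_\kappa\|>\|V_\tau-V_\kappa\|+2d_K.
\]
\end{lemma}

\begin{proof}
Let $\widetilde A:=\Sigma A^T\Sigma^{-1}$. Then $\widetilde A\Sigma+\Sigma\widetilde A^T=Q$ and $\E[U(-s)U(0)^T]=e^{-\widetilde As}\Sigma/\lambda$ for $s\ge0$. So $U(-\,\cdot)$ has the law of a stationary Ornstein--Uhlenbeck process with drift matrix $\widetilde A$ and diffusion matrix $Q/\lambda$. Consequently, for each $j$,
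\[
\widetilde B_j(s):=U(t_j-s)-U(t_j)+\widetilde A\int_0^sU(t_j-s')\,ds',\qquad s\ge0,
\]
is a Brownian motion with covariance $Q/\lambda\succ0$ that is independent of $\Gcal_j$.

Choose a unit vector $e$, as a measurable function of $V_\tau-V_\kappa$, such that $(Ze)^T(V_\tau-V_\kappa)=\|V_\tau-V_\kappa\|$. Condition on $\Gcal_j$ on each event $\{\tau=j,\kappa=k\}$. The reflection principle shows that, with probability $1-O(K^{-\gamma/6})$, there is $s\le\alpha_1K^{-\gamma}$ with $e^T\widetilde B_\tau(s)\ge K^{-2\gamma/3}$.

Since $t_\tau-t_{\tau-q_K}\ge\alpha_1K^{-\gamma}$, the grid point $t_j$ nearest to $t_\tau-s$ has $j\in[\tau-q_K,\tau]$. By \eqref{eq.g2}, the integral in $\widetilde B_\tau(s)$ is $O(K^{-\gamma}\sqrt{\log K})$. By \eqref{eq.g3}, the same bound holds for $U(t_j)-U(t_\tau-s)$. Also, $\alpha_j/\alpha_\tau=1+O(K^{-\gamma})$. Therefore
\[
\|V_j-V_\kappa\|-\|V_\tau-V_\kappa\|\ge(Ze)^T(V_j-V_\tau)\ge\sqrt{\lambda\alpha_\tau}\big(K^{-2\gamma/3}-O(K^{-\gamma}\sqrt{\log K})\big),
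\]
which exceeds $2d_K$ for large $K$.
\end{proof}

We apply the lemma as follows. Suppose that
\begin{equation}\label{eq.firstexit}
\|V_\tau-V_\kappa\|>\epsilon_\kappa-d_K\quad\text{and}\quad\|V_j-V_\kappa\|\le\epsilon_\kappa-d_K\ \text{ for all }j\in(\tau,\kappa].
\end{equation}
By \eqref{eq.c1}, almost surely for all large $K$,
\begin{equation}\label{eq.close}
\|E_j-V_j\|\le d_K/2\quad\text{for all }j\in[K/5,K].
\end{equation}
Then $\|X_j-X_\kappa\|\le\epsilon_\kappa$ for all $j\in(\tau,\kappa]$, while the index $j$ from the lemma has $\|X_j-X_\kappa\|>\epsilon_\kappa$. Thus \eqref{eq.firstexit}, \eqref{eq.close}, and the conclusion of the lemma imply
\begin{equation}\label{eq.sandwich}
\kappa-\tau\le N_\kappa\le\kappa-\tau+q_K.
\end{equation}

Our first theorem on the multipliers says that, in the limit, the error behaves as if the window had been chosen independently of the data.

\begin{theorem}\label{thm.clt}
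If $\epsilon_k/\ell_k\to\theta\in(0,\infty]$, then $\sqrt{N_k}\,(\Ybar_k-y_\star)\dto\Ncal(0,\Xi)$.
\end{theorem}

\begin{proof}
Write $\mathcal S_k(N):=\sum_{i=k-N+1}^k\zeta_i$ and $\omega:=(1-a)\min\{\theta^2,1\}/3$. By Theorem~\ref{thm.window}(a), $N_k\ge k^{a+2\omega}$ with probability tending to one. By \eqref{eq.c2} and \eqref{eq.c3}, it therefore suffices to prove
\begin{equation}\label{eq.goal}
\mathcal S_k(N_k)/\sqrt{N_k}\dto\Ncal(0,I).
\end{equation}
If $\theta>1$, then $N_k/k\pto p(\theta)>0$. As in Anscombe's theorem \cite{Ans52}, Kolmogorov's maximal inequality gives $(\mathcal S_k(N_k)-\mathcal S_k(\lfloor p(\theta)k\rfloor))/\sqrt k\pto0$, and \eqref{eq.goal} follows.

Now let $\theta\le1$, so that also $N_k\le k/4$ with probability tending to one. Let $b_k:=\lceil k^{a+\omega}\rceil$. Counting back from $k$, form $\lfloor k/(2b_k)\rfloor$ blocks of $b_k$ consecutive indices. For $i$ in a block, let $\bar\zeta_i$ be the mean of $\zeta$ over that block. The conditional expectation $\bar B$ of $B$ given the block means is piecewise linear. Its slope is $\bar\zeta_i/\sqrt{\alpha_i}$ on $(t_i,t_{i+1})$ if $i$ is in a block, and zero elsewhere. By joint Gaussianity, $B-\bar B$ is independent of the block means.

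Define $U^\circ$ and $V^\circ$ like $U$ and $V$, but with $B-\bar B$ in place of $B$. Define $N_k^\circ$ by \eqref{eq.window} with $V^\circ$ in place of $X$. By \eqref{eq.g1},
\[
\sup_t\|U(t)-U^\circ(t)\|\le C\max_i\frac{\|\bar\zeta_i\|}{\sqrt{\alpha_i}}=O\big(k^{-\omega/2}\sqrt{\log k}\big).
\]
Take $K=\kappa=k$ and $0<\gamma<\min\{\delta,\omega/2\}$. Then \eqref{eq.close} also holds with $V_j^\circ$ in place of $E_j$.

Let $\tau$ be the largest $j\in[k/4,k]$ with $\|V_j-V_k\|>\epsilon_k-d_k$, and let $\tau:=\lceil k/4\rceil$ if there is none. Then $\{\tau=j\}\in\Gcal_j$. If $N_k\le k/4$ and \eqref{eq.close} holds, then $j=k-N_k$ qualifies, so \eqref{eq.firstexit} holds. By Lemma~\ref{lem.exit}, with probability tending to one, both $N_k$ and $N_k^\circ$ satisfy \eqref{eq.sandwich}, and so $|N_k-N_k^\circ|\le q_k\le b_k$.

Let $\widehat N_k$ be the positive multiple of $b_k$ not exceeding $k/2$ that is nearest to $N_k^\circ$, with ties broken downward. It is independent of the block means, so $\mathcal S_k(\widehat N_k)/\widehat N_k^{1/2}$ has exactly the law $\Ncal(0,I)$. With probability tending to one, $|\widehat N_k-N_k|\le2b_k$, and then \eqref{eq.g1} gives $\mathcal S_k(N_k)-\mathcal S_k(\widehat N_k)=O(\sqrt{b_k\log k})$. Since $b_k\log k/N_k\pto0$, this proves \eqref{eq.goal}.
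\end{proof}

The length $N_k$ is observed by the algorithm. Hence, given a consistent estimate of $\Xi$, Theorem~\ref{thm.clt} yields asymptotically valid confidence regions without knowledge of $\lambda$ or $\theta$. Combining the theorem with Theorem~\ref{thm.window}(a) and $\Xi\succ0$ gives the error in terms of $k$.

\begin{corollary}\label{cor.prob}
Suppose that $\epsilon_k/\ell_k\to\theta\in(0,\infty]$. If $\theta>1$, then
\[
\sqrt k\,(\Ybar_k-y_\star)\dto\Ncal\big(0,(1-\theta^{-2/a})^{-1}\Xi\big).
\]
If $\theta\le1$, then $\sqrt k\,\|\Ybar_k-y_\star\|\pto\infty$ and $\log\|\Ybar_k-y_\star\|/\log k\pto-\frac12(a+(1-a)\theta^2)$.
\end{corollary}

We turn to the almost-sure rate. For a lower bound, one must rule out that the noise happens to cancel at the rare iterations where the window is short. We do so using \eqref{eq.normal}, which says that one component of the Gaussian noise enters the multipliers without affecting the Gaussian primal path.

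\begin{theorem}\label{thm.as}
Suppose that $\epsilon_k/\ell_k\to\theta\in(0,\infty]$ and that $\psi$ is continuous at $\theta$. Then, almost surely,
\begin{equation}\label{eq.asrate}
\limsup_{k\to\infty}\frac{\log\|\Ybar_k-y_\star\|}{\log k}=-\frac{a+(1-a)\psi(\theta)}2.
\end{equation}
If $\theta>2$, then moreover, almost surely,
\begin{equation}\label{eq.lil}
\limsup_{k\to\infty}\frac{k\,\|\Ybar_k-y_\star\|^2}{2\log\log k}=\frac{\|\Xi\|}{1-(\theta-1)^{-2/a}}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq.g1}, \eqref{eq.c2}, and \eqref{eq.c3},
\[
\Ybar_k-y_\star=O\big(\sqrt{\log k/N_k}+k^{a/2}/N_k\big).
\]
Since $\pi(\psi(\theta))\ge a$, Theorem~\ref{thm.window}(b) gives the upper bound in \eqref{eq.asrate}.

For the lower bound, recall that events whose probabilities tend to one occur infinitely often almost surely. If $\psi(\theta)=1$, the bound therefore follows from Corollary~\ref{cor.prob}. Otherwise, fix $\nu\in(\psi(\theta),1)$ and $\gamma\in(0,\delta)$. For large $K$, call $(j,k)$ an \emph{exit pair} if
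\[
K/2\le k\le K,\qquad0<k-j\le K^{\pi(\nu)},\qquad\|V_j-V_k\|>\epsilon_k-d_K.
\]
By Lemma~\ref{lem.radius}(b), \eqref{eq.psi}, and \eqref{eq.close}, exit pairs exist for all large $K$ almost surely. Let $(\tau,\kappa)$ be the exit pair with the largest $j$, with ties broken by the largest $k$, and let $(\tau,\kappa):=(\lceil K/4\rceil,K)$ if there is none. Then $\{\tau=j,\kappa=k\}\in\Gcal_j$. When an exit pair exists, the maximality of $\tau$ gives \eqref{eq.firstexit}. By Lemma~\ref{lem.exit}, \eqref{eq.sandwich} holds with probability tending to one.

Write $N^*:=\kappa-\tau$. By \eqref{eq.sandwich} and Theorem~\ref{thm.window}(b), with probability tending to one,
\[
K^{a-\gamma/2}\le N^*\le K^{\pi(\nu)}\quad\text{and}\quad N_\kappa\le2N^*.
\]
On this event, we replace $Y_i-y_\star$ by $\widetilde Y_i$ using \eqref{eq.c2}, and remove the at most $q_K$ terms with $i\le\tau$ using \eqref{eq.g1} and \eqref{eq.c3}. This gives
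\begin{equation}\label{eq.surrogate}
\frac{N_\kappa}{\sqrt{N^*}}(\Ybar_\kappa-y_\star)=\frac1{\sqrt{N^*}}\sum_{i=\tau+1}^\kappa\widetilde Y_i+O\big(K^{-\delta+\gamma/4}+K^{-\gamma/4}\sqrt{\log K}\big).
\end{equation}

Let $\Pi$ be the orthogonal projector onto $\mathrm{Null}(R)$. The objects $U$, $V$, $\tau$, and $\kappa$ are functions of $(I-\Pi)B$, which is independent of $\Pi B$. Conditionally on $(I-\Pi)B$, the first term on the right of \eqref{eq.surrogate} is thus Gaussian with covariance $\Gamma\Pi\Gamma^T$. This matrix is positive definite, because \eqref{eq.normal} gives $\Gamma\Pi S^{-1/2}J=I$. Whatever its conditional mean, the term has a density bounded by a constant, so its norm exceeds $1/\log K$ with probability tending to one. Consequently,
\[
\P\Big[\max_{K/2\le k\le K}\|\Ybar_k-y_\star\|\ge\frac{K^{-\pi(\nu)/2}}{4\log K}\Big]\to1.
\]
Letting $\nu\downarrow\psi(\theta)$ proves \eqref{eq.asrate}.

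Finally, let $\theta>2$ and $p_0:=p(\theta-1)>0$. By Theorem~\ref{thm.window}(c), $\liminf N_k/k=p_0$ almost surely. So \eqref{eq.c2} and \eqref{eq.c3} give $\Ybar_k-y_\star=\Gamma\mathcal S_k(N_k)/N_k+o(k^{-1/2})$. By Lemma~\ref{lem.strassen}, every subsequence has a further subsequence along which $\varphi_k\to\varphi$ and $N_k/k\to p_1\ge p_0$. Along it, the ratio on the left of \eqref{eq.lil} tends to
\[
\|\Gamma(\varphi(1)-\varphi(1-p_1))\|^2/p_1^2\le\|\Gamma\|^2/p_1\le\|\Xi\|/p_0,
\]
by the Cauchy--Schwarz inequality. For the reverse inequality, let $e$ be a unit vector with $\|\Gamma e\|=\|\Gamma\|$, and let $\varphi(s):=\max\{s-1+p_0,0\}\,e/\sqrt{p_0}$. By Lemma~\ref{lem.strassen}, $\varphi_K\to\varphi$ along a subsequence. Theorem~\ref{thm.window}(c), with $\eta\downarrow0$, provides indices $k\le K$ such that $k/K\to1$ and $N_k/k\to p_0$. Along these indices, the ratio tends to $\|\Xi\|/p_0$.
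\end{proof}

For $1<\theta<2$, Corollary~\ref{cor.prob} and Theorem~\ref{thm.as} give different rates. For example, take $H_k=I$, $a=2/3$, and $\theta=3/2$. At a prescribed large iteration, the error is of order $k^{-1/2}$, with a limiting covariance that is $27/19$ times the optimal one. Nevertheless, in almost every run, the error is $k^{-17/48+o(1)}$ along a subsequence.

All of the radii considered so far give $\Ybar_k\asto y_\star$. Our last theorem locates the much smaller radius at which this property is lost. Its additional hypothesis holds for mini-batch gradients of a finite sum of smooth functions, such as the logistic losses in \cite{CJW23}.

\begin{theorem}\label{thm.consistency}
Suppose that $\|g(x_\star,\iota)\|\le C$ and $\|g(x,\iota)-g(x_\star,\iota)\|\le C\|x-x_\star\|$ for all $\iota$ and all $x$ near $x_\star$, and that $\epsilon_k/(\alpha_k\log k)\to\vartheta\in(0,\infty]$. Then
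\[
\P\Big[\lim_{k\to\infty}\Ybar_k=y_\star\Big]=\begin{cases}1&\text{if }\vartheta=\infty,\\0&\text{if }\vartheta<\infty.\end{cases}
\]
\end{theorem}

\begin{proof}
Under the additional hypothesis, $\mu_k\asto0$ in \eqref{eq.master}. With $P$ and $M$ denoting the upper-left and lower-left blocks of $\Kcal_\star^{-1}$, it follows that, almost surely,
\begin{equation}\label{eq.short}
D_k=P\Delta_k^\star+o(1)\quad\text{and}\quad\Ybar_k-y_\star=\frac1{N_k}M\sum_{i=k-N_k+1}^k\Delta_i^\star+o(1).
\end{equation}
The second relation uses that the average of a null sequence over $\{j,\dots,k\}$ tends to zero as $k\to\infty$, uniformly in $j$.

Let $\vartheta=\infty$. Since $\{D_k\}$ is bounded, $r_k(N)=O(N\alpha_k)$ for $N\le k/2$, and so $N_k/\log k\asto\infty$. By Hoeffding's inequality and the Borel--Cantelli lemma, \eqref{eq.g1} holds with $\Delta_i^\star$ in place of $\zeta_i$. Hence \eqref{eq.short} gives $\Ybar_k\asto y_\star$.

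Let $\vartheta<\infty$. Since $P\ne0$ and $MJ=I$, there is $z$ with $\|Pz\|=1$ and $Mz\ne0$. Let $\Lambda^*$ correspond to $\Delta_1^\star$ as in Lemma~\ref{lem.mogulskii}. Choose $s>0$ and $\eta>0$ so small that
\[
2\vartheta\Lambda^*(sz)/s<\tfrac12,\qquad\eta\|P\|<\tfrac14,\qquad4\eta\|M\|<\|Mz\|.
\]
Let $L_k:=\lceil2\vartheta s^{-1}\log k\rceil$, and consider the events
\[
\mathcal A_k:=\Big\{\max_{N\le L_k}\Big\|\sum_{i=k-N+1}^k\Delta_i^\star-Nsz\Big\|<\eta sL_k\Big\}.
\]
By Lemma~\ref{lem.mogulskii}, $\P[\mathcal A_k]\ge k^{-1/2}$ for large $k$. For large perfect squares $k$, these events involve disjoint sets of indices and their probabilities have an infinite sum. So infinitely many of them occur almost surely.

On $\mathcal A_k$, the first relation in \eqref{eq.short} shows that $\|X_k-X_{k-N}\|/\alpha_k$ is within $(\eta\|P\|+o(1))sL_k$ of $Ns$ for all $N\le L_k$. Since $\epsilon_k/\alpha_k=(\frac12+o(1))sL_k$, it follows that $L_k/4<N_k\le L_k$ when $k$ is large. The second relation in \eqref{eq.short} now gives $\limsup_k\|\Ybar_k-y_\star\|\ge s(\|Mz\|-4\eta\|M\|)>0$.
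\end{proof}

\section{Conclusion}\label{sec.conclusion}

We have determined how the accuracy of the windowed multiplier average of \cite{CJW23} depends on its radius. For bounded noise, the threshold for almost-sure convergence is of order $\alpha_k\log k$. The threshold for $\sqrt k$-consistency is $\ell_k$, the threshold for the optimal almost-sure exponent is $2\ell_k$, and the minimax covariance is attained when $\epsilon_k/\ell_k\to\infty$. In particular, the choice $\epsilon_k=\sqrt{\alpha_k}\log k$ tends to zero, involves no problem constants, and attains that covariance even with $H_k=I$.

Our analysis is asymptotic and leaves three cases open. These are the almost-sure exponent at $\theta=\theta_0$ when $\theta_0>\sqrt2$, solutions at which the second-order sufficient condition fails, and step sizes of order $1/k$, which were used in the experiments of \cite{CJW23}.

\end{document}
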